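# Logarithmic Criteria for Measurement Inconsistency in Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurements from several sources should be fused only when they agree. Hua and Wu defined inconsistency by the existence of a non-zero fixed point of a Bayesian EM iteration. For two sources, they proved consistency when a normalized Mahalanobis distance is below 4, and inconsistency above a threshold that grows like the square root of a condition number. This paper extends both criteria to every connected Gaussian Markov network whose structural constraints have a common solution, and makes the second threshold logarithmic. When neighbors are related by translations, the threshold is $30+6\ln C$, where $C$ is the largest condition number of a single covariance. It depends neither on the graph nor on the relative scales of the covariances. On every graph it is optimal within a factor of 20 in dimensions $n\ge\frac14\ln C$. For two sources with joint condition number $C_p$, we obtain the threshold $\min\{4n,\,4+\ln C_p\}$.

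## 1 Introduction

A part-based tracker combines many local measurements, each given by a mean and a covariance. Geometric relations between the parts allow one measurement to correct another. They also spread the error of an occluded or distracted part, so conflicts need to be found before fusion.

Hua and Wu [4] attach an unknown variance to each edge of a Markov network and estimate it by a Bayesian EM algorithm. A non-zero fixed point signals inconsistency. Their Theorem 3.3 treats two sources with normalized Mahalanobis distance $d$ and joint condition number $C_p$. The sources are consistent if $d<4$ and inconsistent if $d\ge2+\sqrt{C_p}+1/\sqrt{C_p}$.

Their trackers, however, use three or more sources, and a network can be inconsistent although every pair in it is consistent (Section 5). This leaves two questions: (a) what are the algebraic criteria for a whole network, and (b) how large must the gap between them be?

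This paper addresses both, assuming that the structural constraints of the network can be satisfied simultaneously. We define a network version of $d$ for which the constant 4 remains valid and optimal. We prove logarithmic inconsistency thresholds, which are independent of the network size when all nodes are invertible affine images of one state. We also construct lower bounds on every graph and give explicit initializations under which the EM detects sufficiently large conflicts.

Some earlier work concerns the same iteration. The pairwise test of [4] was reused in context-aware tracking [8]. In regression, the iteration is the Jeffreys-prior EM of Figueiredo [1] and the adaptive ridge of Frommlet and Nuel [2], where the scalar threshold is known. Goepp and van de Kassteele [3] apply it to scalar signals on graphs and discuss its relation to a logarithmic penalty. We know of no earlier extension of the criteria of [4] to networks. Two ideas in our proofs have precedents. Lemma A.2 is a form of the Stewart–Todd bound on weighted least squares [6, 7], and the principle that non-convex penalties exclude small non-zero differences is developed by Nikolova [5]. We prove the versions that we use.

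## 2 Formulation of multi-source integration

Let $(\mathcal V,\mathcal E)$ be a connected graph with $N\ge2$ nodes. Node $i$ has a state $x_i\in\mathbb R^n$ and a measurement $z_i$ with positive definite covariance $\Sigma_i$. Each edge $e=(i,j)$, listed once, has a variance $t_e=\sigma_{ij}^2\ge0$ and a residual
$$r_e(X)=x_i-A_{ij}x_j-\mu_{ij}.$$
Write $|\cdot|$ for the Euclidean norm, $\Sigma=\operatorname{diag}(\Sigma_i)$, and $\|X\|^2=\langle X,X\rangle=X^T\Sigma^{-1}X$. The Bayesian EM alternates
$$X(t)=\arg\min\Big\{\|X-Z\|^2+\sum_{t_e>0}\frac{|r_e(X)|^2}{t_e}\ :\ r_e(X)=0\text{ whenever }t_e=0\Big\},\tag{1}$$
$$t_e\leftarrow |r_e(X(t))|^2/n.\tag{2}$$
As in the theorem of [4], the E-step is exact and no regularization constant is added.

**Throughout, we assume that the equations $r_e(X)=0$, $e\in\mathcal E$, have a common solution.** This makes $t=0$ a fixed point, and it is automatic for two sources.

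Stack the residuals as $BX-\mu$ and put $P=B\Sigma B^T$. Let $\lambda^*$ be the largest eigenvalue of $P$, and let $\lambda_*$ be the smallest eigenvalue occurring in any nonsingular principal submatrix of $P$. Set $C_p=\lambda^*/\lambda_*$. If $P$ is nonsingular, this is its usual condition number. For two sources, $P=\Sigma_1+A_{12}\Sigma_2A_{12}^T$, as in [4].

We call the network **rigid** if $A_{ij}=M_iM_j^{-1}$ for some invertible matrices $M_i$. Every tree with invertible $A_{ij}$ is rigid. For a rigid network, put
$$W_i=M_i^T\Sigma_i^{-1}M_i,\qquad C=\max_i\operatorname{cond}(W_i),\qquad \Gamma=\max_i\operatorname{cond}(M_i^TM_i).$$
The network is **translational** if all $A_{ij}=I$. We then take $M_i=I$, so that $\Gamma=1$ and $C=\max_i\operatorname{cond}(\Sigma_i)$.

## 3 Measurement inconsistency

We apply the definition of [4] to the network as a whole.

**Definition 3.1.** The measurements are *consistent* if $t=0$ is the only fixed point of Eqs. 1–2, and *inconsistent* otherwise. The *support* of $t$ is $\{e:t_e>0\}$.

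Intuitively, a conflict exists when releasing a few edges greatly improves the fit. For $F\subseteq\mathcal E$, let
$$L_F=\{X:r_e(X)=0\text{ for all }e\notin F\},$$
and let $Z_F$ be the point of $L_F$ nearest to $Z$ in $\|\cdot\|$. Define
$$\Delta(F)=\|Z_F-Z_\emptyset\|^2,\qquad d(F)=\frac{\Delta(F)}{n|F|},\qquad d=\max_{F\ne\emptyset}d(F).\tag{3}$$
For two sources, $d=\frac1n r_{12}(Z)^TP^{-1}r_{12}(Z)$, which is the distance used in [4].

**Theorem 3.2.** *For a network as in Section 2, the following hold.*

**(a)** *There is a non-zero fixed point in each of these cases:*

- **(a1)** $d\ge2\ln(16|\mathcal E|C_p)$;
- **(a2)** *the network is rigid and* $d\ge30+6\ln C+3\ln\Gamma$;
- **(a3)** *the network is translational, the $\Sigma_i$ commute, and* $d\ge28n$;
- **(a4)** *$N=2$ and* $d\ge\min\{4n,\ 4+\ln C_p,\ 2+\sqrt{C_p}+1/\sqrt{C_p}\}$.

**(b)** *Zero is the only fixed point if $d<4$. More precisely, the support $F$ of any non-zero fixed point satisfies $d(F)\ge4$.*

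**(c)** *Every non-zero fixed point with support $F$ satisfies*
$$\frac1{|F|}\sum_{e\in F}t_e\le\lambda^*d(F),\qquad \frac1{|F|}\sum_{e\in F}\frac1{t_e}\le\frac{d(F)}{\lambda_*}.$$

Appendix A contains the proof. The third term in (a4) is the bound of [4]. The next theorem limits any further improvement.

**Theorem 3.3.** *Fix a connected graph with $N\ge2$, a dimension $n\ge1$ and a number $C>1$. Among translational networks on this graph with diagonal covariances of condition number at most $C$, there are*

**(a)** *an inconsistent one with $d=4$, and*

**(b)** *a consistent one with* $d=d_{n,C}:=\left(\dfrac1{4n}+\dfrac1{\ln C}\right)^{-1}$.

Appendix B contains the proof. Some remarks help to interpret the two theorems.

- The consistency constant 4 is optimal on every graph.
- The thresholds (a2) and (a3) involve neither $N$ nor the degrees. They are unchanged if each $\Sigma_i$ is multiplied by its own positive scalar.
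- No valid inconsistency threshold lies below $\max\{4,d_{n,C}\}$, and $d_{n,C}\ge\frac12\min\{4n,\ln C\}$. For translational networks, (a2) is therefore optimal within a factor of 20 when $\ln C\le4n$.
- For translational networks with commuting covariances, the smaller of (a2) and (a3) is optimal within a factor of 20 for all $n$ and $C$. The best threshold thus has order $\min\{n,1+\ln C\}$ on every graph.
- For two sources, letting $C\to\infty$ shows that $4n$ is the best threshold depending only on $n$. Letting $n\to\infty$ shows that $4+\ln C_p$ is within 4 of the best threshold depending only on $C_p$. At $C_p=10^4$, the threshold 102.01 of [4] falls below 13.22, and to 8 if $n=2$.

## 4 Detection of inconsistency

In a rigid network, a conflict can be certified by one *group*, meaning a nonempty proper subset $S\subset\mathcal V$. Let $\partial S$ be the set of edges with exactly one end in $S$. Put $\zeta_i=M_i^{-1}(Z-Z_\emptyset)_i$ and
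$$W_S=\sum_{i\in S}W_i,\quad a_S=W_S^{-1}\sum_{i\in S}W_i\zeta_i,\quad q(S)=a_S^TW_Sa_S,\quad \beta(S)=\frac{q(S)}{n|\partial S|}.$$
Here $a_S$ is the difference between the fused estimate of the group and that of the whole network. Let $\beta=\max_S\beta(S)$.

**Criterion 4.1.** *In a rigid network, $\beta\le d\le2\beta$. The measurements are consistent if $\beta<2$. They are inconsistent if some group satisfies*
$$\beta(S)\ge15+\tfrac32\ln(C^2\Gamma).\tag{4}$$
*In a translational network, suppose that $S$ and its complement $S^c$ are both connected. Then the test (a4) remains valid with $d(\partial S)$ in place of $d$ and $\operatorname{cond}(W_S^{-1}+W_{S^c}^{-1})$ in place of $C_p$.*

This is also proved in Appendix A.

To find a non-zero fixed point, the EM needs a suitable start. Call a connected group $S$ a *hub* if every component $K$ of $S^c$ has $\beta(K)\le\beta(S)$.

Any group yields a hub with at least the same value of $\beta(\cdot)$. First take its best connected component (Eq. 8). Then move to a component of the complement as long as this increases the value. At most two moves occur, because after the first move both the group and its complement are connected.

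**Corollary 4.2.** *Suppose that either*

1. *$F$ is an edge set with $d(F)\ge2\ln(16|F|C_p)$, or*
2. *the network is translational and $F=\partial S$ for a hub $S$ with $\beta(S)\ge30+6\ln C$.*

*Start the EM at $t_e=|r_e(Z_F)|^2/n$. Then the variances stay bounded, and every limit point of the iteration is a non-zero fixed point.*

Appendix C contains the proof.

## 5 Illustrative examples

### 5.1 Three sources

The simulations in [4, Section 6.1] use a translational triangle with $\mu_{ij}=0$,
$$z_1=(2.1,2.2),\qquad z_2=(2.2,2.1),\qquad \Sigma_1=\Sigma_2=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Their outcomes can now be decided without iterating.

For $z_3=(8,9)$ and $\Sigma_3=\Sigma_1$, the group $S=\{3\}$ gives $d(\partial S)\approx4.56$. The last test of Criterion 4.1 has threshold $2+\sqrt3+1/\sqrt3\approx4.31$, so the measurements are inconsistent.

If the diagonal entries of $\Sigma_3$ are raised to 10, then $\Delta(\mathcal E)<6.52$. Every $F$ with $\Delta(F)>0$ has at least two edges, so $d<1.7$ and the measurements are consistent. For $z_3=(1.9,1.8)$ and $\Sigma_3=\Sigma_1$, the same argument gives $d<0.02$.

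### 5.2 A drifting chain

Take a chain with an even number $N\ge64$ of nodes, $n=1$, $\Sigma_i=1$, $z_i=i/N$, and residuals $x_{i+1}-x_i$. Every pair of measurements has distance below $1/2$. However, the cut between the two halves has $d(\partial S)=N/16\ge4$, so the chain is inconsistent.

The trace initialization suggested for general networks in [4] misses this conflict. So does any start whose positive variances are within a factor of 2 of each other.

To see this, write $r_e=t_ey_e$, where $(P+\operatorname{diag}t)\,y=\mathbf 1/N$ and $P=\operatorname{tridiag}(-1,2,-1)$. The matrix of this system has an entrywise nonnegative inverse. Comparison with a constant vector gives $0\le y_e\le1/(N\min_ft_f)$, so $t_e\le4/N^2$ after one step. Comparison with the vector $(e(N-e)/(2N))_e$ gives $y_e\le N/8$. Each later step therefore divides every variance by at least 16.

## 6 Conclusions and future work

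We extended the algebraic criteria for inconsistency from two sources to networks with compatible constraints. The gap between the criteria is logarithmic in the conditioning. For rigid networks it is independent of the network size, and for translational networks its order is optimal in sufficiently high dimension.

The constants in (a1)–(a3) are not claimed to be the best. We do not know whether (a3) extends to non-commuting covariances, or whether the factor $|\mathcal E|$ can be removed from (a1). A proposed witness is easy to check, but the efficient computation of the maxima $d$ and $\beta$ is left open.

## References

[1] M. A. T. Figueiredo. Adaptive sparseness for supervised learning. *IEEE TPAMI*, 25, 2003.

[2] F. Frommlet and G. Nuel. An adaptive ridge procedure for $L_0$ regularization. *PLoS ONE*, 11, 2016.

[3] V. Goepp and J. van de Kassteele. Graph-based spatial segmentation of health-related areal data. arXiv:2206.06752.

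[4] G. Hua and Y. Wu. Measurement integration under inconsistency for robust tracking. *CVPR*, 2006.

[5] M. Nikolova. Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares. *Multiscale Model. Simul.*, 4, 2005.

[6] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.

[7] M. J. Todd. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38, 1990.

[8] M. Yang, Y. Wu and G. Hua. Context-aware visual tracking. *IEEE TPAMI*, 31, 2009.

## A Proof of Theorem 3.2 and Criterion 4.1

Translate $X$ and $Z$ so that $Z_\emptyset=0$. Then the residuals are linear, $Z_F\perp L_\emptyset$, and $\Delta(F)=\|Z_F\|^2$. On $L_F$, the functions $\|X-Z\|^2$ and $\|X-Z_F\|^2$ differ by a constant. Also $|BX|^2\le\lambda^*\|X\|^2$ for all $X$.

### A.1 Three lemmas

**Lemma A.1.** *Let $F=\{e:r_e(X)\ne0\}$ and $t_e=|r_e(X)|^2/n$. Then $X=X(t)$ if and only if $X$ is a critical point, on $L_F$, of*
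$$E_F(X)=\|X-Z_F\|^2+n\sum_{e\in F}\ln|r_e(X)|^2.$$

*Proof.* At $X$, the function $E_F$ and the strictly convex objective in Eq. 1 have the same gradient along $L_F$. ∎

Thus fixed points with support $F$ correspond to critical points of $E_F$.

**Lemma A.2.** *If the support of $t$ lies in $F$ and $X=X(t)$, then*
$$\sum_{t_e>0}|r_e(X)|^2/t_e^2\le\Delta(F)/\lambda_*.$$

*Proof.* Comparison with $0$ in Eq. 1 gives $\|X-Z_F\|^2\le\Delta(F)$. The Lagrange conditions give a vector $y$ with
$$B^Ty=g:=\Sigma^{-1}(Z_F-X),\qquad r_e(X)=t_ey_e.$$
Index the scalar rows of $B$ by $p$, and write $t_p$ for the variance of the corresponding edge. The polyhedron
$$\{v:\ B^Tv=g,\ \ v_py_p\ge0\text{ for all }p,\ \ v_p=0\text{ if }y_p=0\}$$
contains $y$ and contains no line. Hence $y=v+h$, where $v$ is a convex combination of vertices and $h$ lies in the recession cone.

Since $B^Th=0$, we have $0=h^TBX=\sum_pt_ph_py_p$. All terms are nonnegative, so $h_p=0$ whenever $t_p>0$. The sum in the lemma is therefore at most $|v|^2$.

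A vertex $w$ is supported on linearly independent rows of $B$, and these index a nonsingular principal submatrix of $P$. Thus
$$\lambda_*|w|^2\le w^TPw=g^T\Sigma g\le\Delta(F).$$
By convexity, the same bound holds for $\lambda_*|v|^2$. ∎

Define the increasing concave function $\phi$ by $\phi(s)=2s$ for $0\le s\le1$ and $\phi(s)=2+2\ln s$ for $s\ge1$. Given numbers $\theta_e>0$, put
$$H(X)=\|X-Z_F\|^2+n\sum_{e\in F}\phi(|r_e(X)|/\theta_e),\qquad X\in L_F.\tag{5}$$
Note that $H\ge\Delta(F)$ on $L_\emptyset$.

**Lemma A.3.** *Let $X\in L_F$ have residuals $r_e$. Let $X'=X(t)$, where $t_e=|r_e|^2/n$, have residuals $r'_e$. Suppose that*
$$|r'_e|\le|r_e|^2/\theta_e\quad\text{whenever }0<|r_e|<\theta_e.\tag{6}$$
*Then $H(X')+\|X'-X\|^2\le H(X)$.*

*Proof.* Zero residuals stay zero. For the other edges, put $\gamma_e=|r'_e|/|r_e|$ and $s_e=|r_e|/\theta_e$. Stationarity of Eq. 1 in the direction $X-X'$ gives
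$$\|X'-Z_F\|^2+\|X'-X\|^2-\|X-Z_F\|^2=2n\sum_e\frac{(r'_e)^T(r_e-r'_e)}{|r_e|^2}\le2n\sum_e(\gamma_e-\gamma_e^2).$$
Concavity gives $\phi(\gamma_es_e)-\phi(s_e)\le2\min(s_e,1)(\gamma_e-1)$. Adding these bounds,
$$H(X')+\|X'-X\|^2-H(X)\le2n\sum_e(\gamma_e-1)\big(\min(s_e,1)-\gamma_e\big).$$
If $s_e\ge1$, the summand is $-(\gamma_e-1)^2$. If $s_e<1$, it is nonpositive because Eq. 6 gives $\gamma_e\le s_e$. ∎

### A.2 Case (a1)

It suffices to assume that $d(F)\ge2\ln(16|F|C_p)$ for some $F$. Take
$$\theta_e^2=\frac{n\lambda_*}{|F|\,d(F)}.$$
For every $X\in L_F$, Lemma A.2 gives $n|r'_e|/|r_e|^2\le n/\theta_e$ whenever $r_e\ne0$. So Eq. 6 always holds.

By concavity and the bound $\sum_e|r_e(Z_F)|^2\le\lambda^*\Delta(F)$,
$$H(Z_F)\le n|F|\big(2+2\ln d(F)+\ln(|F|C_p)\big)<n|F|\,d(F)=\Delta(F).\tag{7}$$
The strict inequality uses $2+2\ln s<\ln16+s/2$ for $s>4$.

The continuous coercive function $H$ has a minimizer $X$ on $L_F$. Eq. 7 gives $X\notin L_\emptyset$, and Lemma A.3 gives $X'=X$. This yields a non-zero fixed point.

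### A.3 Reduction of a rigid network to a star

Put $\xi_i=M_i^{-1}x_i$. Then
$$\|X-Z\|^2=\sum_i(\xi_i-\zeta_i)^TW_i(\xi_i-\zeta_i),\qquad r_e=M_i(\xi_i-\xi_j),\qquad a_{\mathcal V}=0.$$
The formula
$$q(S)=\max_v\sum_{i\in S}(2v^TW_i\zeta_i-v^TW_iv)$$
shows that $q$ is subadditive over disjoint unions. The boundaries of the components of $S$ partition $\partial S$. Hence
$$\beta(S)\le\max\{\beta(K):K\text{ is a component of }S\}.\tag{8}$$

On $L_F$, the vector $\xi$ is an arbitrary constant on each component $K$ of $(\mathcal V,\mathcal E\setminus F)$. Therefore
$$\Delta(F)=\sum_Kq(K)\le\beta n\sum_K|\partial K|\le2\beta n|F|.$$
Subadditivity also gives $\Delta(\partial S)\ge q(S)$. This proves $\beta\le d\le2\beta$.

Now let $K_0=S$ be a connected group, and let $K_1,\dots,K_J$ be the components of $S^c$. Contracting these sets gives a star with center $K_0$, possibly with multiple edges. A point of $L_{\partial S}$ is described by the values $u_j$ of $\xi$ on the sets $K_j$. Put $\rho_j=u_0-u_j$ for $j\ge1$. For $j\ge0$, put
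$$a_j=a_{K_j},\quad |v|_j^2=v^TW_{K_j}v,\quad \nu_j=n|\partial K_j|,\quad \ell_j=\sqrt{\nu_j/\lambda_{\min}(W_{K_j})}.$$
Then $\nu_0=\sum_{j\ge1}\nu_j$ and $\|X-Z_{\partial S}\|^2=\sum_{j\ge0}|u_j-a_j|_j^2$. A sum of positive definite matrices of condition number at most $C$ also has condition number at most $C$. Thus
$$\frac{\ell_j}{\sqrt C}\,\frac{|v|_j}{\sqrt{\nu_j}}\le|v|\le\ell_j\,\frac{|v|_j}{\sqrt{\nu_j}}.\tag{9}$$

### A.4 Case (a2)

Put $\Lambda=\ln(C^2\Gamma)$. Since $d\le2\beta$, it suffices to prove inconsistency when $\beta\ge15+\frac32\Lambda$. This also proves the test in Eq. 4.

By Eq. 8, we can choose a connected group $S$ attaining $\beta$. In its star,
$$|a_0|_0^2=\beta\nu_0,\qquad |a_j|_j^2\le\beta\nu_j.$$
We truncate the logarithm in $E_F$, minimize, and show that the truncation is inactive at the minimizer.

**The truncated energy.** For $j\ge1$ and $e\in\partial K_j$, we have $r_e=\pm M_e\rho_j$, where $M_e$ is the matrix of the first endpoint of $e$. Let $g_j(\rho)$ be the geometric mean of $|M_e\rho|^2/\lambda_{\min}(M_e^TM_e)$ over these edges. It is homogeneous of degree two, and
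$$|\rho|^2\le g_j(\rho)\le\Gamma|\rho|^2,\qquad n\sum_{e\in\partial K_j}\ln|r_e|^2=\nu_j\ln g_j(\rho_j)+\text{const}.$$
Set $\theta=\ell_0/(22C)$, $p_j(0)=0$, and
$$p_j(\rho)=\nu_j\big(3+\ln\max\{1,g_j(\rho)/\theta^2\}\big)\qquad(\rho\ne0).$$
Since $\max\{1,|\rho+h|/\theta\}\le(1+|h|/\theta)\max\{1,|\rho|/\theta\}$, all $\rho$ and $h$ satisfy
$$p_j(\rho+h)-p_j(\rho)\le\nu_j\big(3+\ln\Gamma+2\ln(1+|h|/\theta)\big).\tag{10}$$
The function
$$G(u)=\sum_{j\ge0}|u_j-a_j|_j^2+\sum_{j\ge1}p_j(\rho_j)$$
is lower semicontinuous and coercive. Let $u$ be a global minimizer.

We will use the following implication for $R\ge0$:
$$R^2\le3+\ln\Gamma+2\ln(1+22CR)\quad\Longrightarrow\quad R\le0.9\sqrt\beta.\tag{11}$$
To prove it, let $f(v)=3+2\ln(1+22\sqrt v)$. The hypothesis gives $R^2\le\Lambda+f(R^2)$. We have $f(12)<12$ and $f'(v)<1/12$ for $v\ge12$. Hence $R^2\le12+\frac{12}{11}\Lambda\le0.81\beta$.

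**The center stays away from zero.** Compare $u$ with the point obtained by replacing $u_0$ by $a_0$. By Eqs. 9–10, the number $R=|u_0-a_0|_0/\sqrt{\nu_0}$ satisfies the hypothesis of Eq. 11. Hence $|u_0|_0\ge0.1\sqrt{\beta\nu_0}$, and Eq. 9 gives
$$|u_0|\ge2.2\,\theta\sqrt{C\beta}.\tag{12}$$
Among the points with all $\rho_j=0$, the function $G$ is minimized only at $u=0$, because $a_{\mathcal V}=0$. So some $\rho_j$ is non-zero.

**No non-zero difference is truncated.** Suppose that $0<g_j(\rho_j)\le\theta^2$ for some $j$. Then $|\rho_j|\le\theta$. Vary only $u_j$, along the line $u_0-s\rho_j$, and put
$$Q(s)=|u_0-s\rho_j-a_j|_j^2.$$
For $s\ge1$, the penalty increases by at most $2\nu_j\ln s$, so minimality gives $Q'(1)\ge-2\nu_j$. At $s=0$, the penalty drops by $3\nu_j$. Therefore
$$3\nu_j\le Q(0)-Q(1)=-Q'(1)+|\rho_j|_j^2\le2\nu_j+|\rho_j|_j^2.$$
Thus $|\rho_j|_j^2\ge\nu_j$, and Eq. 9 gives $\ell_j\le\theta\sqrt C$. In particular, $|a_j|\le\theta\sqrt{C\beta}$.

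Next compare $u$ with the point obtained by replacing $u_j$ by $a_j$. By Eqs. 9–10 and the bound on $\ell_j$, the number $R=|u_j-a_j|_j/\sqrt{\nu_j}$ satisfies the hypothesis of Eq. 11. So $|u_j-a_j|\le0.9\,\theta\sqrt{C\beta}$. Since $\beta\ge15$,
$$|u_0|\le|\rho_j|+|u_j-a_j|+|a_j|\le\theta\big(1+1.9\sqrt{C\beta}\big)<2.2\,\theta\sqrt{C\beta}.$$
This contradicts Eq. 12.

**Conclusion.** Let $F$ be the union of the sets $\partial K_j$, $j\ge1$, with $\rho_j\ne0$. It is nonempty, and $g_j(\rho_j)>\theta^2$ for each such $j$. Near our minimizer, $G$ and $E_F$ therefore differ by a constant on $L_F$. Lemma A.1 gives a fixed point with support $F$.

### A.5 Case (a3)

After a common orthogonal change of coordinates, all covariances are diagonal. Then $q=\sum_{k=1}^nq_k$, where $q_k$ is the contribution of coordinate $k$. Since $\beta\ge14n$, some $k$ satisfies
$$b:=\max_S\frac{q_k(S)}{n|\partial S|}\ge14.$$
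As in Eq. 8, choose a connected maximizer $S$ and form its star. Let $\alpha_j=a_j^{(k)}$, and let $w_j$ be the $k$th diagonal entry of $W_{K_j}$. Reversing the axis if necessary, assume $\alpha_0>0$. Then $w_0\alpha_0^2=b\nu_0$.

For $j\ge1$, put $s_j=b\nu_j/(w_j\alpha_0^2)$. Maximality gives $w_j\alpha_j^2\le b\nu_j$. Testing the formula for $q_k$ at $v=\alpha_0$ also gives
$$b\nu_0+w_j(2\alpha_0\alpha_j-\alpha_0^2)\le q_k(S\cup K_j)\le b(\nu_0-\nu_j).$$
The last inequality remains true if $S\cup K_j=\mathcal V$, when both sides vanish. It follows that
$$\alpha_j\le\alpha_0\min\{\sqrt{s_j},\,(1-s_j)/2\}.$$

Set $\theta=4\alpha_0/b$, and minimize $E_{\partial S}$ subject to $\rho_j^{(k)}\ge\theta$ for all $j\ge1$. The objective is continuous and coercive on this polyhedron, so a minimizer exists. The Karush–Kuhn–Tucker conditions give multipliers $\kappa_j\ge0$ such that
$$w_0(u_0^{(k)}-\alpha_0)=-\sum_{j\ge1}\eta_j,\qquad w_j(u_j^{(k)}-\alpha_j)=\eta_j,\qquad \eta_j=\frac{\nu_j\rho_j^{(k)}}{|\rho_j|^2}-\kappa_j\le\frac{\nu_j}\theta.$$
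Hence $u_0^{(k)}\ge0.75\,\alpha_0$, while
$$u_j^{(k)}\le\alpha_0\min\{\sqrt{s_j}+s_j/4,\ 1/2-s_j/4\}\le0.46\,\alpha_0.$$
For the last step, use the first term if $s_j\le0.17$ and the second otherwise.

Thus $\rho_j^{(k)}\ge0.29\,\alpha_0>\theta$. No constraint is active, so Lemma A.1 gives a fixed point with support $\partial S$.

### A.6 Case (a4)

We prove the last assertion of Criterion 4.1 at the same time.

- For two sources, let $F=\mathcal E$, $\delta=r_{12}(Z)$ and $\tilde P=P$.
- For a translational network with $S$ and $S^c$ connected, let $F=\partial S$, $\delta=a_S-a_{S^c}$ and $\tilde P=W_S^{-1}+W_{S^c}^{-1}$.

Put $m=|F|$. In both cases $\Delta(F)=\delta^T\tilde P^{-1}\delta$, and on $L_F$ the residuals of the edges in $F$ agree up to sign. A fixed point with support $F$ therefore has a common variance $ms$, with $s>0$. For such variances, the E-step gives the residual $\pm s(\tilde P+sI)^{-1}\delta$.

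Following [4], diagonalize $\tilde P$, with eigenvalues $\lambda_k$. In its eigenbasis, put $\pi_k=\delta_k^2/(\lambda_k\Delta(F))$, so that $\sum_k\pi_k=1$. The fixed point equation becomes
$$d(F)\,\Psi(\ln s)=1,\qquad \Psi(v)=\sum_k\pi_k\psi(v-\ln\lambda_k),\qquad \psi(v)=\frac{e^v}{(1+e^v)^2}.\tag{13}$$
The function $\psi$ is even and unimodal, with maximum $1/4$ and integral 1. Since $\Psi$ vanishes at infinity, Eq. 13 is solvable exactly when $d(F)\max\Psi\ge1$. We bound $\max\Psi$ from below in three ways.

First, some $\pi_k$ is at least $1/n$, so $\max\Psi\ge1/(4n)$.

Second, shift $v$ so that the numbers $\ln\lambda_k$ lie in $[0,L]$, where $L=\ln\operatorname{cond}(\tilde P)$. Then $\Psi(L/2)\ge\psi(L/2)=(2+e^{L/2}+e^{-L/2})^{-1}$. This is the bound of [4].

Third, let $\omega$ be Lebesgue measure on $[0,L]$ plus an atom of mass 2 at each endpoint. For $c\ge0$ and $p=e^c/(1+e^c)$,
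$$\int_0^c\psi+2\psi(c)-\tfrac12=(1-p)(2p-1)\ge0.$$
Applying this to $c$ and to $L-c$ gives $\int\psi(v-c)\,d\omega(v)\ge1$ for every $c\in[0,L]$. Hence $\int\Psi\,d\omega\ge1$, and $\max\Psi\ge1/(4+L)$.

### A.7 Parts (b) and (c)

Let $t$ be a fixed point with support $F\ne\emptyset$, and let $X=X(t)$. By Lemma A.1, the derivative of $E_F(sX)$ vanishes at $s=1$. Therefore
$$n|F|=\langle X,Z_F\rangle-\|X\|^2\le\tfrac14\|Z_F\|^2.\tag{14}$$
This proves (b). Together with $d\le2\beta$, it also completes the proof of Criterion 4.1.

Eq. 14 gives $\|X\|\le\|Z_F\|$, so $n\sum_Ft_e=|BX|^2\le\lambda^*\Delta(F)$. Since $|r_e|^2=nt_e$, Lemma A.2 gives $n\sum_F1/t_e\le\Delta(F)/\lambda_*$. Dividing both bounds by $n|F|$ proves (c). ∎

## B Proof of Theorem 3.3

Choose a node $v$ whose removal leaves a connected graph, such as a leaf of a spanning tree. Let $m$ be its degree. Fix $d_0>0$ and a positive definite matrix $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For small $\varepsilon>0$, put
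$$c_k=\sqrt{d_0m\lambda_k\big(1+\varepsilon/(N-1)\big)}.$$
Take $A_{ij}=I$ and $\mu_{ij}=0$ on all edges, and
$$z_v=c,\quad\Sigma_v=D,\qquad z_i=0,\quad\Sigma_i=\varepsilon D\quad(i\ne v).$$
We work in these coordinates, without translating.

**The distance is $d_0$.** Suppose that the component of $v$ in $(\mathcal V,\mathcal E\setminus F)$ contains $l$ other nodes. Then $\|Z-Z_F\|^2=\frac{l}{l+\varepsilon}c^TD^{-1}c$, so
$$\Delta(F)=\Big(\frac{N-1}{N-1+\varepsilon}-\frac{l}{l+\varepsilon}\Big)c^TD^{-1}c.$$
For $l\ge1$, this is $O(\varepsilon)$. The case $l=0$ means $F\supseteq\partial\{v\}$, and then $\Delta(F)=nmd_0$. Thus $d=d(\partial\{v\})=d_0$ for small $\varepsilon$.

**The only possible nonempty support is $\partial\{v\}$.** Let $X=X(t)$ at a fixed point. Clipping coordinate $k$ of all states to $[0,c_k]$ preserves the constraints in Eq. 1 and does not increase its objective. By uniqueness, $0\le x_i^{(k)}\le c_k$.

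Stationarity under a common shift of all states gives $\sum_{i\ne v}x_i^{(k)}=\varepsilon(c_k-x_v^{(k)})$. Hence $|r_e^{(k)}|\le\varepsilon c_k$ on every edge avoiding $v$.

Now consider a level set $U=\{i:x_i^{(k)}>h\}$. No edge of zero variance crosses it. Stationarity under a shift of coordinate $k$ on $U$ gives
$$\sum_{e\in\partial U}\frac{|r_e^{(k)}|}{t_e}=\sum_{i\in U}\frac{z_i^{(k)}-x_i^{(k)}}{(\Sigma_i)_{kk}}\le\frac{c_k}{\lambda_k}.$$
Every edge with $r_e^{(k)}\ne0$ crosses some level set. An edge avoiding $v$ with $t_e>0$ would therefore satisfy
$$n=|r_e|^2/t_e\le\varepsilon\sum_kc_k^2/\lambda_k,$$
which is impossible for small $\varepsilon$. All states other than $x_v$ are thus equal, and the support is either empty or $\partial\{v\}$.

**Choice of $D$.** The network is now inconsistent exactly when Eq. 13 is solvable for $F=\partial\{v\}$. Here $\tilde P$ is a multiple of $D$, and all $\pi_k=1/n$.

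For (a), take $D=I$ and $d_0=4$. Then $\max\Psi=1/4$, so a solution exists.

For (b), take $d_0=d_{n,C}$. If $n=1$, then $d_0<4$ and Theorem 3.2(b) applies. Otherwise, space the numbers $\ln\lambda_k$ equally, with step $h=\ln C/(n-1)$. By unimodality, the integral of $\psi$ between consecutive grid points is at least $h$ times the smaller endpoint value. These smaller values account for all grid values except one largest value. The sum of $\psi$ over any such grid is therefore at most $1/4+1/h$. Hence
$$\max\Psi\le\frac1{4n}+\frac{n-1}{n\ln C}<\frac1{d_{n,C}},$$
and Eq. 13 has no solution. ∎

## C Proof of Corollary 4.2

Use the coordinates of Appendix A. Let $X^0=Z_F$, and let $X^1,X^2,\dots$ be the successive E-steps. They all lie in $L_F$. We will choose the $\theta_e$ in Eq. 5 so that $H(Z_F)<\Delta(F)$ and Eq. 6 holds at every step.

These two properties suffice. By Lemma A.3, the iterates are bounded and $\|X^{l+1}-X^l\|\to0$. Any limit point $X^*$ satisfies $H(X^*)<\Delta(F)$, so $F^*=\{e:r_e(X^*)\ne0\}$ is nonempty. Along a subsequence tending to $X^*$, the residuals on $F^*$ are eventually non-zero. Stationarity of the E-step then gives, for every $V\in L_{F^*}$,
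$$\langle X^{l+1}-Z,V\rangle+n\sum_{e\in F^*}\frac{r_e(X^{l+1})^Tr_e(V)}{|r_e(X^l)|^2}=0.$$
In the limit, $X^*$ is a critical point of $E_{F^*}$, and Lemma A.1 applies.

In case 1, both properties were proved in Section A.2.

In case 2, form the star of $S$ and write $b=\beta(S)\ge30+6\ln C$. The hub property and Eq. 9 give $|a_j|\le\sqrt b\,\ell_j$ for all $j\ge0$. On the edges of $\partial K_j$, $j\ge1$, use
$$\theta_j=\frac{\ell_0+\ell_j}{900\,C^2\sqrt b}.$$
Since $|a_0-a_j|/\theta_j\le900\,C^2b$,
$$\frac{H(Z_F)}{\nu_0}\le2+2\ln(900b)+4\ln C\le22.5+\Big(\frac1{15}+\frac23\Big)(b-30)<0.81\,b.$$
As $\Delta(F)\ge b\nu_0$, the first property holds.

Put $h=\ell_0/(10\sqrt C)$. Call a leaf $j\ge1$ *heavy* if $\ell_j\le h/2$, and *light* otherwise. A heavy leaf has $\theta_j<h$. A light leaf has $\ell_0+\ell_j\le21\sqrt C\,\ell_j$.

At any point where $H\le0.81\,b\nu_0$, we have $|u_0|_0\ge0.1\sqrt{b\nu_0}$, and so $|u_0|\ge h\sqrt b$ by Eq. 9. At such a point,
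$$|u_0-a_j|\ge\tfrac12h\sqrt b\ge2h\qquad\text{for every heavy }j.\tag{15}$$

We prove by induction that every iterate satisfies $H\le0.81\,b\nu_0$ and $|\rho_j|\ge h$ for all heavy $j$. This holds at $Z_F$ by Eq. 15. Assume it at $X$, and mark the next iterate by primes.

Using $X$ as a competitor in Eq. 1 gives
$$\|X'-Z_F\|^2\le\|X-Z_F\|^2+\nu_0\le b\nu_0.$$
Hence $|u'_0|\le2\sqrt b\,\ell_0$. If $\rho_j\ne0$, stationarity in $u_j$ reads
$$\big(W_{K_j}+\nu_j|\rho_j|^{-2}I\big)\rho'_j=W_{K_j}(u'_0-a_j).\tag{16}$$
The largest eigenvalue of $W_{K_j}$ is at most $C\nu_j/\ell_j^2$. For a light leaf, Eq. 16 therefore gives
$$|\rho'_j|\le|\rho_j|^2\,\frac{2C\sqrt b\,(\ell_0+\ell_j)}{\ell_j^2}\le|\rho_j|^2\,\frac{882\,C^2\sqrt b}{\ell_0+\ell_j}\le\frac{|\rho_j|^2}{\theta_j}.$$
For a heavy leaf, Eq. 6 imposes no condition, because $|\rho_j|\ge h>\theta_j$. Thus Eq. 6 holds, and Lemma A.3 gives $H(X')\le H(X)$.

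Eq. 15 now applies at $X'$. For a heavy leaf, multiplying Eq. 16 by $W_{K_j}^{-1}$ gives
$$2h\le|u'_0-a_j|\le\big(1+\ell_j^2/|\rho_j|^2\big)|\rho'_j|\le\tfrac54|\rho'_j|.$$
So $|\rho'_j|\ge h$. This completes the induction and shows that Eq. 6 holds at every step. ∎
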